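\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Sufficiency of the Relaxed SMP for Singular Controls]{Exponential Moments and the Sufficiency of the Relaxed Maximum Principle for Mean-field Singular Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how far the relaxed maximum principle for mean-field singular controls can be reversed without convexity. The coefficients are bounded and $C^1$ with bounded derivatives, and the diffusion is uncontrolled and uniformly elliptic. Suppose that a control satisfies the principle, that its singular part is absolutely continuous, and that the energy of this part has a large enough exponential moment. We prove that the control is then optimal among all controls with the same mean trajectory, and among all controls if there is no mean-field term. On the line, Novikov's exponent $1/2$ is enough, and no smaller exponent is. In the plane, we construct a smooth problem and a non-optimal control which satisfies the principle and has an exponential moment of order greater than $1/2$.
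\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\F,P)$, with augmented natural filtration $(\F_t)$. Consider the controlled equation of mean-field type
\begin{equation}
\left\{
\begin{array}{l}
\dd X(t)=\int_U b(t,X(t),\E X(t),u)\,\mu(t,\dd u)\,\dd t\\
\qquad\qquad+\,\sigma(t,X(t),\E X(t))\,\dd W(t)+G(t)\,\dd\eta(t),\\
X(0)=x_0\in\R^n,
\end{array}\right. \tag{1.1}
\end{equation}
where $\mu$ is a relaxed control and $\eta$ is nondecreasing. The cost to be minimized is
\begin{align*}
J(\mu,\eta)=\E\Big[&\int_0^T\!\!\int_U f(t,X(t),\E X(t),u)\,\mu(t,\dd u)\,\dd t\\
&+h(X(T),\E X(T))+\int_0^T\varphi(t)\cdot\dd\eta(t)\Big].
\end{align*}

Zhang \cite{Zh} derived a stochastic maximum principle (SMP in short) for this problem, following Bahlali, Djehiche and Mezerdi \cite{BDM}. For recent versions with constraints or in infinite dimensions, see \cite{BWY,HLT}. We call a control which satisfies the SMP an \emph{extremal}. The strongest possible improvement of a necessary condition is a proof that it is also sufficient. We study for which extremals this improvement is available.

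The usual sufficient conditions require convexity in the state variable. See Zhou \cite{Zhou}, Cadenillas and Haussmann \cite{CH} for singular controls, and Andersson and Djehiche \cite{AD} for mean-field systems. Without singular and mean-field terms, nondegenerate noise is known to replace this convexity when the minimizer of the Hamiltonian is Lipschitz and the data are regular enough. This follows from the uniqueness theorems for forward-backward equations of Ma, Protter and Yong \cite{MPY} and Delarue \cite{De}. Chen, Ma and Yin \cite{CMY} treat a class of such equations whose drift is piecewise continuous in a scalar backward component. In (1.1), however, the adjoint process is a vector, the minimizer may be multivalued, and the SMP only says where $\eta$ may increase.

It turns out that sufficiency depends on the energy of the singular part. For absolutely continuous $\eta$ and $a=\sigma\sigma^*$, put
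\begin{equation}
\vartheta=\sigma^*a^{-1}G\dot\eta,\qquad \cI=\int_0^T|\vartheta(t)|^2\,\dd t. \tag{1.2}
\end{equation}
Under the boundedness, $C^1$ and ellipticity hypotheses of Section 2, we obtain the following results for extremals with $\E e^{c\cI}<\infty$.
\begin{enumerate}
\item If $c$ is large enough, the extremal is optimal among all controls with the same mean trajectory. It is optimal among all controls if the mean enters only through an additive convex cost. The competing controls may jump (Theorem 1).
\item For $n=1$ the value $c=1/2$ is enough, and every $c<1/2$ admits a counterexample (Theorems 1 and 2).
\item For $n=2$ there is a counterexample with $c>1/2$. Its singular part is a.s.\ piecewise linear with finitely many pieces, and the law of its state is equivalent to Wiener measure (Theorem 3).
\end{enumerate}
We also find exactly for which $r$ and $n$ a bound on the conditional $r$-th moments of $\dot\eta$ gives sufficiency (Corollary 1). We do not determine the best value of $c$ for $n\geq2$.

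The main tool is a corrector in the spirit of Zvonkin \cite{Zv}. We construct it through a Legendre transform and estimate it by the Hessian energies of \cite{Re,Wa}. The mean-field term is removed by the usual linearization behind potential mean-field games \cite{LL}.

The paper is arranged as follows. Section 2 contains the hypotheses and the definition of extremals. Section 3 proves sufficiency, and Section 4 gives the counterexamples.

\section{Notations and Statement of the Problem}

Let $U$ be a nonempty compact subset of a Euclidean space. A control is a pair $(\mu,\eta)$. Here $\mu$ is progressively measurable with values in the probability measures on $U$. The process $\eta$ is $\R^m$-valued, adapted, left-continuous and componentwise nondecreasing, with $\eta(0)=0$ and $\E|\eta(T)|^2<\infty$. Integrals against $\dd\eta$ are taken over $[0,t)$. We write $A:B=\operatorname{tr}(A^*B)$ and denote the columns of $G$ by $G_i$. We assume that

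\begin{enumerate}
\item[\textbf{(H1)}] The functions $b(t,x,y,u)$, $\sigma(t,x,y)$, $f(t,x,y,u)$, $h(x,y)$ are Borel and differentiable in $(x,y)$, with bounded derivatives. For each $t$, the functions and these derivatives are continuous in $(x,y,u)$. Moreover $b$, $\sigma$, $f(t,x,0,u)$ and $h(x,0)$ are bounded.

\item[\textbf{(H2)}] There is $\lambda>0$ such that $\lambda I\leq a\leq\lambda^{-1}I$.

\item[\textbf{(H3)}] $G:[0,T]\to\R^{n\times m}$ and $\varphi:[0,T]\to\R^m$ are continuous.
\end{enumerate}

Let $H=b\cdot p+\sigma:q+f$. We write $H_x(t)$ and $H_y(t)$ for its gradients at $(t,X(t),\E X(t),u,p(t),q(t))$, integrated against $\mu(t,\dd u)$. By \cite{BLP}, the adjoint equation
\begin{equation}
\left\{
\begin{array}{l}
\dd p(t)=-\big(H_x(t)+\E H_y(t)\big)\dd t+q(t)\,\dd W(t),\\
p(T)=h_x(X(T),\E X(T))+\E\,h_y(X(T),\E X(T))
\end{array}\right. \tag{2.1}
\end{equation}
has a unique square-integrable solution.

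\begin{definition}
A control $(\mu,\eta)$ is an extremal if $\mu(t)$ is carried by the minimizers of $u\mapsto H(t,X(t),\E X(t),u,p(t),q(t))$ for a.e.\ $(t,\omega)$, and if a.s., for every $i$,
\begin{equation}
\varphi_i+G_i\cdot p\geq0\ \text{ on }[0,T],\qquad\int_0^T(\varphi_i+G_i\cdot p)\,\dd\eta_i=0. \tag{2.2}
\end{equation}
\end{definition}

These are the conditions (4.3.11)--(4.3.13) of \cite{Zh}, the last one being written in its usual complementarity form.

The coefficients are only measurable in time, so we use the following class of functions. We call $v(t,z)$ \emph{regular} if $v$, $v_z$, $v_{zz}$ are jointly continuous and $v$ is absolutely continuous in $t$, with $\partial_tv$ locally bounded and continuous in $z$ uniformly in $t$. It\^o's formula holds for such functions.

\section{Sufficient Optimality Conditions for Relaxed Singular Controls}

\subsection{The sufficient maximum principle}

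\begin{theorem}
Assume that (H1)--(H3) hold. There is a finite constant $c_*=c_*(n,\lambda)$ with the following property. Let $(\mu,\eta)$ be an extremal with $\eta$ absolutely continuous and $\cI<\infty$ a.s. Suppose that either
\begin{enumerate}
\item[(a)] $\E e^{c_*\cI}<\infty$, or
\item[(b)] $n=1$ and the stochastic exponential of $-\int\vartheta\cdot\dd W$ is a martingale, which is the case if $\E e^{\cI/2}<\infty$.
\end{enumerate}
Then $J(\mu,\eta)\leq J(\mu',\eta')$ for every control whose state satisfies $\E X'(t)=\E X(t)$ for all $t$.

Suppose in addition that $b,\sigma$ do not depend on $y$, and that $f=f_0(t,x,u)+f_1(t,y)$ and $h=h_0(x)+h_1(y)$ with $f_1,h_1$ convex in $y$. Then $(\mu,\eta)$ is optimal among all controls.
\end{theorem}

We first remove the mean-field term. Put
\[
\bar x(t)=\E X(t),\qquad\Lambda(t)=\E\,h_y(X(T),\bar x(T))+\int_t^T\E H_y(s)\,\dd s.
\]
Freeze $y=\bar x(t)$ in all coefficients, replace $f$ by $f+\Lambda\cdot b$, and replace $\varphi$ by $\varphi+G^*\Lambda$. The new problem satisfies (H1)--(H3) and has no mean-field term. By (2.1), $(\mu,\eta)$ is an extremal for it, with adjoint pair $(p-\Lambda,q)$.

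Let $\bar J$ be the new cost. A control with mean trajectory $\bar x$ has the same state in both problems, and $\bar J=J+\int_0^T\Lambda\cdot\dd\bar x$. Under the additional hypothesis, every control has the same state in both problems. If its mean trajectory is $\bar x'$, integration by parts gives
\[
\int_0^T\Lambda\cdot\dd(\bar x'-\bar x)=\nabla h_1(\bar x(T))\cdot(\bar x'-\bar x)(T)+\int_0^T\nabla f_1(t,\bar x)\cdot(\bar x'-\bar x)\,\dd t.
\]
By convexity, $J(\mu',\eta')-J(\mu,\eta)\geq\bar J(\mu',\eta')-\bar J(\mu,\eta)$. Thus both assertions follow once $(\mu,\eta)$ is shown to minimize $\bar J$.

\emph{In the rest of this section the coefficients do not depend on the mean}, and the letter $y$ is free for other use. Set
\[
\cL=\partial_t+\tfrac12a(t,x):\nabla_x^2,\qquad\mathcal H(t,x,p)=\min_{u\in U}\{b(t,x,u)\cdot p+f(t,x,u)\}.
\]
To prove Theorem 1, we need three lemmas. The first is standard.

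\begin{lemma}
The equation $\cL V+\mathcal H(t,x,\nabla V)=0$, $V(T)=h$, has a solution such that $V$ and $\nabla V$ are bounded and continuous on $[0,T]\times\R^n$. On $[0,T']\times\R^n$, for every $T'<T$, the function $V$ is regular, $\nabla^2V$ is bounded, and $\nabla V\in W^{1,2}_{s,\mathrm{loc}}$ for all $s<\infty$.
\end{lemma}

\begin{proof}
Mollify $a,\mathcal H,h$, and let $V^\varepsilon$ be the bounded classical solutions. Differentiation gives
\[
|\cL^\varepsilon\nabla V^\varepsilon|\leq C(1+|\nabla V^\varepsilon|+|\nabla^2V^\varepsilon|),
\]
with $C$ independent of $\varepsilon$. Let $\xi$ be the diffusion of $\cL^\varepsilon$ started at $(t,x)$. It\^o's formula for $e^{C's}|\nabla V^\varepsilon(s,\xi(s))|^2$, with $C'$ large, bounds $|\nabla V^\varepsilon(t,x)|^2+\E\int_t^T|\nabla^2V^\varepsilon|^2\dd s$ uniformly. Consequently
\[
|\nabla V^\varepsilon(t,x)-\E\nabla h^\varepsilon(\xi(T))|\leq C\sqrt{T-t},
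\]
and likewise for $V^\varepsilon$. This gives continuity at $T$ in the limit.

Now apply the interior $L^s$ estimates \cite[Chapter 5]{Kr2}, first to $V^\varepsilon$ and then to $\nabla V^\varepsilon$. They give $W^{1,2}_s$ bounds which are uniform over cylinders of unit radius in $[0,T']\times\R^n$. Sobolev's embedding and passage to a subsequence complete the proof.
\end{proof}

The next lemma deals with the times at which the Hamiltonian has several minimizers.

\begin{lemma}
Let $\dd\xi=\alpha\,\dd t+\gamma\,\dd W$ with $\E\int_0^T(|\alpha|+|\gamma|^2)\dd t<\infty$. Let $K(t,\xi,u)$ be Borel, with $K$ and $\nabla_\xi K$ continuous in $(\xi,u)$. Then, for a.e.\ $(t,\omega)$, the vector $\gamma(t)^*\nabla_\xi K(t,\xi(t),u)$ is the same for all minimizers $u\in U$ of $K(t,\xi(t),\cdot)$.
\end{lemma}

\begin{proof}
Fix a Lebesgue point $t>0$ of $s\mapsto\E|\alpha(s)|$ and of $s\mapsto\gamma(s)\in L^2(\Omega)$. Put
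\[
\gamma_\varepsilon=\E[\gamma(t)\,|\,\F_{t-\varepsilon^2}],\qquad N_\varepsilon=\varepsilon^{-1}\big(W(t)-W(t-\varepsilon^2)\big).
\]
The filtration is left-continuous, so $\gamma_\varepsilon\to\gamma(t)$ in $L^2$. Hence $\xi(t)=\xi(t-\varepsilon^2)+\varepsilon\gamma_\varepsilon N_\varepsilon+o(\varepsilon)$ in probability.

Let $g=\min_uK(t,\cdot,u)$, fix $e\in\R^d$, and set
\[
\phi_\varepsilon(s)=\varepsilon^{-1}g\big(\xi(t-\varepsilon^2)+\varepsilon\gamma_\varepsilon(N_\varepsilon+se)\big).
\]
Let $m_-$ and $m_+$ be the least and the greatest value of $\nabla_\xi K(t,\xi(t),u)\cdot\gamma(t)e$ over the minimizers. The function $g$ is locally Lipschitz. By Danskin's formula, $\phi_\varepsilon(s)-\varepsilon^{-1}g(\xi(t))\to\min(sm_-,sm_+)$ in probability. Therefore
\[
\phi_\varepsilon(2)-2\phi_\varepsilon(1)+\phi_\varepsilon(0)\to0,\qquad\phi_\varepsilon(1)-2\phi_\varepsilon(0)+\phi_\varepsilon(-1)\to m_--m_+.
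\]
The first expression is the second one with $N_\varepsilon$ replaced by $N_\varepsilon+e$. The vector $N_\varepsilon$ is standard Gaussian and independent of $\F_{t-\varepsilon^2}$. Its law has a fixed square-integrable density with respect to that of $N_\varepsilon+e$. So the second expression also tends to $0$ in probability, and $m_-=m_+$ a.s. Finally let $e$ run through a basis.
\end{proof}

\subsection{A convex corrector}

The point of the following lemma is that $\ell$ does not depend on any bound for $\nabla_x\Psi$.

\begin{lemma}
For all $L,\delta>0$ there is $\ell>0$ with the following property. Let $[t_0,t_1]\subset[0,T]$ have length at most $\ell$. Let $\Psi(t,x,y)$ be a real Borel function, smooth in $(x,y)\in\R^n\times\R^n$. Suppose that for $|y|\leq2$ each of its $(x,y)$-derivatives is bounded and $|\Psi|+|\nabla_y\Psi|\leq L$. Then there is a regular function $\Xi$ on $[t_0,t_1]\times\R^{2n}$ such that, for $|y|\leq1$,
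\[
\big|\Xi-|y|^2\big|\leq\delta,\qquad|\nabla_y\Xi|\leq2+3\sqrt n,
\]
and, for a.e.\ $t$ and all $x\in\R^n$, $z\in\R^{n\times d}$,
\begin{equation}
\cL\Xi+(\Xi_{yx}\sigma):z+\tfrac12\Xi_{yy}:zz^*-\nabla_x\Psi\cdot\nabla_y\Xi\geq\tfrac12|z|^2-n. \tag{3.2.1}
\end{equation}
\end{lemma}

\begin{proof}
We take $\ell\leq1$. Constants $C$ depend only on $L$, $n$, $T$ and $\sigma$.

\emph{Step 1. The dual equation.} Let $\chi$ be smooth, equal to $1$ on $\{|y|\leq1\}$ and supported in $\{|y|<2\}$. Let $\tilde\Psi$ and $\pi$ be the $6\mathbb Z^n$-periodizations in $y$ of $\chi\Psi$ and $\chi(y)y$. Put
\[
B(t,x,\theta,y)=(\theta-y+2\pi(y))\,\tilde\Psi(t,x,y),\qquad F=\operatorname{div}_xB.
\]
We seek $v(t,x,\theta)$, periodic in $\theta\in\R^n$, such that
\begin{equation}
\cL v+\Delta_\theta v+F(t,x,\theta,\theta+\nabla_\theta v)=0,\qquad v(t_1)=0. \tag{3.2.2}
\end{equation}
First truncate the nonlinearity smoothly for $|\nabla_\theta v|>4\sqrt n$. It is then bounded, with bounded derivatives in all variables except $t$. Picard iteration and the Schauder estimates for coefficients measurable in time \cite{KP} give a periodic solution. This solution and each of its $\theta$-derivatives is regular and bounded in $C^{2,1/2}(\R^{2n})$, uniformly in $t$.

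Let $S=I+\nabla^2_\theta v$. Suppose that the truncation is inactive on $[t,t_1]$. Since $F$ is affine in $\theta$ for fixed $y$, two differentiations give
\[
(\cL+\Delta_\theta+F_y\cdot\nabla_\theta)S+MS+SM^*=0,\qquad M=F_{\theta y}+\tfrac12SF_{yy}.
\]
The coefficients are bounded. Along the diffusion generated by the operator in parentheses, solve $\dot Q=QM$, $Q(t)=I$. Then $QSQ^*$ is a martingale, so
\[
S(t)=\E[Q(t_1)Q(t_1)^*]\geq e^{-2\|M\|_\infty}I.
\]
Thus $\frac12|\theta|^2+v$ is convex in $\theta$. Comparing its values at $\theta$ and at the points shifted by $\pm6$ in the $i$-th coordinate gives $|\partial_{\theta_i}v|\leq3$. By continuity in $t$, the truncation is never active. So (3.2.2) holds on $[t_0,t_1]$, the matrix $S$ is uniformly positive definite, and
\begin{equation}
|\nabla_\theta v|\leq3\sqrt n,\qquad\Delta_\theta v\geq-n. \tag{3.2.3}
\end{equation}

\emph{Step 2. An estimate for divergences.} Fix $(t,x)$, and let $\dd\xi=\sigma(s,\xi)\dd W$, $\xi(t)=x$. Write $\sI[g]=\E\int_t^{t_1}g(s,\xi(s))\,\dd s$. The density $\rho$ of $\xi$ solves $\partial_s\rho=\frac12\operatorname{div}(a\nabla\rho+\rho\operatorname{div}a)$, and $\operatorname{div}a$ is bounded. It therefore has two-sided Gaussian bounds \cite{Ar}.

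Apply Caccioppoli's inequality on parabolic cubes of side comparable to $\sqrt r$ and sum over the cubes. This gives $\int_{t+r}^{t+2r}\int|\nabla\rho|\leq C\sqrt r$. Summing over dyadic $r$, we get
\begin{equation}
|\sI[\partial_{x_\alpha}g]|\leq C\sqrt\ell\,\|g\|_\infty \tag{3.2.4}
\end{equation}
for every bounded $g$ with bounded $x$-gradient.

\emph{Step 3. Hessian energies.} In Steps 3 and 4, $\nabla=\nabla_\theta$, $v_\alpha=\partial_{x_\alpha}v$, and $\langle\cdot\rangle$ is the average over a period in $\theta$. Let $s_k(S)$ be the $k$-th elementary symmetric function of the eigenvalues of $S$. Let $N_k=\partial s_{k+1}/\partial S$ be the Newton tensors, with $N_{-1}=N_n=0$. We use the classical facts \cite{Re}
\[
N_k=s_kI-N_{k-1}S,\qquad\operatorname{tr}N_k=(n-k)s_k,\qquad\operatorname{div}_\theta N_k=0,\qquad N_k\geq0.
\]
The last two hold because $S$ is the Hessian of a convex function. The divergence identity also gives $\langle s_k\rangle=\binom nk$.

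For $0\leq k\leq n$ define
\[
\cE_k(v)=\int_0^1\langle v\,s_k(I+r\nabla^2v)\rangle\,\dd r.
\]
By integration by parts, the first variation of $\cE_k$ in a direction $\phi$ is $\langle s_k\phi\rangle$, and the second is $-\langle N_{k-1}\nabla\phi\cdot\nabla\phi\rangle$. So $\cE_k$ is concave on the segment from $0$ to $v$, and
\begin{equation}
\cE_k\leq\tbinom nk\cE_0,\qquad\cE_0=\langle v\rangle,\qquad n\cE_0-\cE_1=\tfrac12\langle|\nabla v|^2\rangle. \tag{3.2.5}
\end{equation}
Put
\[
D_k=\sI\Big[\sum_{\alpha,\beta}a_{\alpha\beta}\langle N_k\nabla v_\alpha\cdot\nabla v_\beta\rangle\Big]\geq0,\qquad D=\sum_{k=0}^{n-1}D_k<\infty.
\]
It\^o's formula for $\cE_k(v(s,\xi(s),\cdot))$, together with (3.2.2), gives
\begin{equation}
\cE_k(v(t,x,\cdot))=\sI[\langle s_kF\rangle]+\sI[\langle s_k\Delta_\theta v\rangle]+\tfrac12D_{k-1}. \tag{3.2.6}
\end{equation}

\emph{Step 4. The function $v$ is small.} Evaluate the components $B^\alpha$ and their partial derivatives at $y=\theta+\nabla v$. Then
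\[
\partial_{x_\alpha}\langle s_kB^\alpha\rangle=\langle s_kB^\alpha_{x_\alpha}\rangle+\langle s_kB^\alpha_y\cdot\nabla v_\alpha\rangle+\langle B^\alpha N_{k-1}:\nabla^2v_\alpha\rangle.
\]
The last term equals $-\langle N_{k-1}(B^\alpha_\theta+SB^\alpha_y)\cdot\nabla v_\alpha\rangle$. By the recursion for $N_k$,
\[
\langle s_kF\rangle=\sum_\alpha\Big(\partial_{x_\alpha}\langle s_kB^\alpha\rangle-\langle N_kB^\alpha_y\cdot\nabla v_\alpha\rangle+\langle N_{k-1}B^\alpha_\theta\cdot\nabla v_\alpha\rangle\Big).
\]
By (3.2.3), the functions $B$, $B_\theta$, $B_y$ are bounded by $C$, and so are $\langle s_k\rangle$ and $\langle\operatorname{tr}N_k\rangle$. Use (3.2.4) for the first term. For the others use (H2) and the Cauchy--Schwarz inequality for the forms $N_k$ and $N_{k-1}$. We obtain
\begin{equation}
|\sI[\langle s_kF\rangle]|\leq C\sqrt\ell\,(1+\sqrt D),\qquad0\leq k\leq n. \tag{3.2.7}
\end{equation}

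Now subtract (3.2.6) from $\binom nk$ times its case $k=0$. Since $\langle\Delta_\theta v\rangle=0$ and $\langle s_k\Delta_\theta v\rangle\geq-n\binom nk$, we have
\[
\tfrac12D_{k-1}+\Big(\tbinom nk\cE_0-\cE_k\Big)\leq C\sqrt\ell\,(1+\sqrt D),\qquad1\leq k\leq n.
\]
Both terms on the left are nonnegative. Summing over $k$ gives $D\leq C$. By (3.2.5)--(3.2.7) it follows that
\[
|\langle v\rangle|+\langle|\nabla v|^2\rangle\leq C\sqrt\ell\qquad\text{at every }(t,x).
\]
Poincar\'e's inequality and the Lipschitz bound in (3.2.3) now give $\|v\|_\infty\leq\delta$, once $\ell$ is small in terms of $C$ and $\delta$.

\emph{Step 5. Legendre transform.} Define
\[
w(t,x,y)=\max_\theta\{\theta\cdot y-\tfrac12|\theta|^2-v(t,x,\theta)\},\qquad\Xi=\tfrac12|y|^2+w.
\]
Then $|\Xi-|y|^2|\leq\|v\|_\infty$. The maximizer is determined by $y=\theta+\nabla_\theta v$, and $\nabla_y\Xi=y+\theta$. This gives the gradient bound. Since $S$ is uniformly positive definite, $w$ is regular, and
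\[
w_t=-v_t,\quad w_{yy}=S^{-1},\quad w_{yx}=-S^{-1}v_{\theta x},\quad w_{xx}=-v_{xx}+v_{x\theta}S^{-1}v_{\theta x}.
\]
For $|y|\leq1$ we have $\nabla_x\Psi\cdot(y+\theta)=F$. Hence the left side of (3.2.1) equals
\[
\tfrac12|z|^2+\tfrac12\big|S^{-1/2}(z-v_{\theta x}\sigma)\big|^2-\cL v-F.
\]
As $-\cL v-F=\Delta_\theta v\geq-n$, the proof is complete.
\end{proof}

\subsection{Identification of the adjoint process}

\begin{proof}[Proof of Theorem 1]
Write $\bar b=\int_Ub\,\dd\mu$ and $\Theta=\vartheta+\sigma^*a^{-1}\bar b$. We shall take $c_*\geq12$. In both cases (a) and (b), two successive applications of Girsanov's theorem give a probability $\tilde P\sim P$ under which $\tilde W=W+\int\Theta\,\dd t$ is a Brownian motion. Then $\dd X=\sigma(t,X)\,\dd\tilde W$. In particular $X(t)$ has a positive density for $t>0$.

With $V$ from Lemma 1, set
\[
Y=p-\nabla V(t,X),\qquad Z=q-\nabla^2V(t,X)\,\sigma(t,X).
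\]
The driver of (2.1) is bounded by $C(1+|p|+|q|)$, so It\^o's formula for $e^{C't}|p|^2$ shows that $p$ is bounded. Thus $Y$ is bounded and continuous, and $Y(T)=0$. We show that $Y\equiv0$.

\emph{Step 1. The equation of $Y$.} Define
\begin{gather*}
K(t,x,y,u)=b(t,x,u)\cdot(\nabla V(t,x)+y)+f(t,x,u),\\
\Gamma=\min_uK,\qquad\Psi(t,x,y)=\Gamma(t,x,y)-\Gamma(t,x,0).
\end{gather*}
The function $\Psi$ vanishes at $y=0$ and is $\|b\|_\infty$-Lipschitz in $y$. Let $\Psi^\varepsilon$ be its mollification in $(x,y)$ at scale $\varepsilon$.

Fix $T'<T$. Differentiate the equation of $V$ and apply the It\^o--Krylov formula \cite{Kr1} to $\nabla V(t,X)$ under $\tilde P$. On $[0,T']$ we get
\begin{equation}
\dd Y=-\big(\beta+\sigma_x:Z+Z\sigma^*a^{-1}\bar b+q\vartheta\big)\dd t+Z\,\dd\tilde W, \tag{3.3.1}
\end{equation}
where $\sigma_x:Z$ has components $\partial_{x_i}\sigma:Z$ and
\[
\beta=\int_U\nabla_xK(t,X,Y,u)\,\mu(t,\dd u)-\nabla_x\Gamma(t,X,0).
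\]

The measure $\mu(t)$ is carried by the minimizers of $K(t,X,Y,\cdot)$. Apply Lemma 2 under $P$ to $\xi=(X,Y)$. It shows that $\sigma^*\nabla_xK+Z^*b$ is the same for all these minimizers. By (H2), the corresponding vectors $\nabla_xK$ form a set of diameter at most $C|Z|$.

Where $\Gamma$ is differentiable, its gradient is that of $K$ at any minimizer. Moreover, limits of minimizers at nearby points are minimizers. So all limit points of the mollifications of $\nabla_x\Gamma$ at $(t,X,Y)$ lie in the convex hull of the above set. The mollifications of $\nabla_x\Gamma(t,\cdot,0)$ converge Lebesgue-a.e., hence a.e.\ along $X$. Consequently
\[
|\beta-\nabla_x\Psi^\varepsilon(t,X,Y)|\leq C|Z|+r^\varepsilon,
\]
where $C$ does not depend on $T'$, and $r^\varepsilon\to0$ boundedly a.e.\ on $[0,T']\times\Omega$.

Next apply Lemma 2 to $\xi=p$ and the function $u(\varphi_i+G_i\cdot p)$, $u\in\{0,1\}$. It gives $q^*G_i=0$ a.e.\ on $\{\varphi_i+G_i\cdot p=0\}$. By (2.2),
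\begin{equation}
q^*G\dot\eta=0\quad\text{a.e.} \tag{3.3.2}
\end{equation}
If $n=1$, this says that $q=0$ or $\vartheta=0$, so $q\vartheta=0$. In general $G\dot\eta=\sigma\vartheta$, and the symmetry of $\nabla^2V$ turns (3.3.2) into $\sigma^*\nabla^2V\sigma\vartheta=-Z^*\sigma\vartheta$. Therefore $|q\vartheta|\leq C_1|Z||\vartheta|$, where $C_1=0$ if $n=1$ and $C_1=1+\lambda^{-1}$ otherwise.

Altogether, the drift in (3.3.1) differs from $-\nabla_x\Psi^\varepsilon(t,X,Y)$ by at most $(C+C_1|\vartheta|)|Z|+r^\varepsilon$.

\emph{Step 2. An estimate at one scale.} Put $C_2=2+3\sqrt n$ and
\[
A(t)=C_1^2C_2^2\int_0^t|\vartheta|^2\,\dd s.
\]
For $0<\varepsilon\leq R$, Lemma 3 applies to $R^{-1}\Psi^\varepsilon(t,x,Ry)$ with $L=4\|b\|_\infty+1$. By (3.2.1), Step 1 and Young's inequality, the $\tilde P$-drift of $\Xi(t,X,Y/R)$ is at least $-C-\dot A-C_2r^\varepsilon/R$ as long as $|Y|\leq R$. Here $C$ does not depend on $R$, $\varepsilon$, $\delta$, $\ell$ or $T'$. Fix $\delta$ and $\ell$ so that $2\delta+C\ell\leq1/64$.

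Let $t_1-t_0\leq\ell$, and let $\tau\leq\tau'$ be stopping times with values in $[t_0,t_1]$. On any $\F_\tau$-event on which $|Y|\leq R$ throughout $[\tau,\tau']$, we obtain
\begin{equation}
|Y(\tau)|^2\leq\tilde\E\big[|Y(\tau')|^2+R^2(A(\tau')-A(\tau))\,\big|\,\F_\tau\big]+R^2/64. \tag{3.3.3}
\end{equation}
Indeed, localize the stochastic integral, stop at $T'$, let $\varepsilon\to0$, and then let $T'\uparrow T$.

\emph{Step 3. Iteration over the scales.} Suppose that $Y(t_1)=0$, and let $\tau_0=t\in[t_0,t_1]$. If $Y(\tau_j)=0$, put $\tau_{j+1}=\tau_j$. Otherwise let $\tau_{j+1}$ be the first later time at which $|Y|$ has doubled, or $|Y|$ has halved, or $A$ has increased by $1/64$. Then $\tau_{j+1}\leq t_1$.

On $\{Y(\tau_j)\neq0\}$ set $\varrho=|Y(\tau_{j+1})|^2/|Y(\tau_j)|^2$. Apply (3.3.3) with the integer power $R$ of $2$ that lies in $[2|Y(\tau_j)|,4|Y(\tau_j)|)$. It gives $\tilde\E[\varrho\,|\,\F_{\tau_j}]\geq1/2$. Furthermore
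\[
\varrho^2\,5^{64(A(\tau_{j+1})-A(\tau_j))}\geq\tfrac{17}4\varrho-1.
\]
To see this, note that the right side equals $\varrho^2$ for $\varrho\in\{1/4,4\}$ and is always less than $5\varrho^2$. Its conditional expectation is at least $9/8$. By induction,
\begin{equation}
|Y(t)|^4\leq\tilde\E\big[|Y(\tau_j)|^4\,5^{64A(T)}\,\big|\,\F_t\big]. \tag{3.3.4}
\end{equation}
Only finitely many steps are ended by $A$. Each of the other nontrivial steps changes $|Y|$ by a factor $2$. Since $Y$ is continuous, $Y(\tau_j)\to0$ a.s.

In case (b) we have $A\equiv0$. In case (a) we use
\[
\E(\dd\tilde P/\dd P)^2\leq\Big(\E\exp6\int_0^T|\Theta|^2\dd t\Big)^{1/2}\leq C(\E e^{12\cI})^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\tilde\E\,5^{64A(T)}<\infty$ if $c_*=12+128C_1^2C_2^2\log5$. In both cases dominated convergence in (3.3.4) gives $Y(t)=0$. Starting from $t_1=T$, finitely many intervals give $Y\equiv0$.

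\emph{Step 4. Verification.} We now have $p=\nabla V(t,X)$. Since $X(t)$ has full support for $t>0$, (2.2) and continuity yield $\varphi+G^*\nabla V\geq0$ on $[0,T]\times\R^n$.

Let $(\mu',\eta')$ be any control. Let $\overline{\nabla V}(t)$ be the average of $\nabla V(t,\cdot)$ over the segment from $X'(t)$ to $X'(t+)$. It\^o's formula on $[0,T']$, with $T'\uparrow T$, gives
\begin{equation}
\begin{split}
J(\mu',\eta')-V(0,x_0)={}&\E\int_0^T\!\!\int_U\big(K(t,X',0,u)-\Gamma(t,X',0)\big)\mu'(t,\dd u)\,\dd t\\
&+\E\int_0^T(\varphi+G^*\overline{\nabla V})\cdot\dd\eta'.
\end{split}\tag{3.3.5}
\end{equation}
Both terms are nonnegative, and both vanish for the extremal.
\end{proof}

\section{Non-optimal Singular Extremals}

Throughout this section $U$ is a point, $b=0$, $\sigma=I$, $x_0=0$, $G$ is constant, and there is no mean-field term. Thus
\[
X=W+G\eta,\qquad\cI=\int_0^T|G\dot\eta|^2\,\dd t,
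\]
and an extremal covered by Theorem 1 is optimal among all controls.

\subsection{Novikov's exponent is sharp on the line}

\begin{theorem}
Let $n=1$, $G=(1,-1)$ and $\varphi=(1,1)$. There are $f,h\in C_c^\infty(\R)$ such that, for every $c\in(0,1/2)$, there is a non-optimal extremal with $C^1$ paths and $\E e^{c\cI}<\infty$. For every $r\in[1,2)$ this extremal also satisfies
\begin{equation}
\sup_{t\leq T}\Big\|\E\Big[\int_t^T|\dot\eta|^r\dd s\,\Big|\,\F_t\Big]\Big\|_\infty<\infty. \tag{4.1.1}
\end{equation}
\end{theorem}

\begin{proof}
Choose $h$ even, with $|h'|\leq1$ on $[-2,2]$, $h'=1$ on $[1,2]$ and $h'=2$ on $[3,5]$. Put $f=-h''/2$ and $\beta=(1-2c)^{-1}$. Let $k$ be smooth and odd on $(-2,2)$, zero on $[0,1]$, nonnegative on $[1,2)$, and equal to $\beta/(2-x)$ near $2$. Consider
\[
\dd X=-k(X)\,\dd t+\dd W,\qquad\dot\eta=(k(X)^-,k(X)^+),
\]
and let $\mathcal A$ be the generator of $X$. Near $\pm2$, with $\rho=2-|x|$, we have
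\[
\mathcal A\rho^s=s\Big(\beta+\frac{s-1}2\Big)\rho^{s-2}.
\]

Take a smooth positive $\phi$ equal to $\rho^{-\beta}$ near $\pm2$. There $\mathcal A\phi+ck^2\phi=0$, so $\mathcal A\phi+ck^2\phi\leq C\phi$ on $(-2,2)$. Hence $\phi(X(t))\exp(c\int_0^tk(X)^2\dd s-Ct)$ is a nonnegative local supermartingale. It follows that $X$ never reaches $\pm2$ and that $\E e^{c\cI}<\infty$.

For $1\leq r<2$, take instead a smooth $\phi$ equal to $\rho^{2-r}$ near $\pm2$. It is bounded and satisfies $\mathcal A\phi\geq c'|k|^r-C$ for some $c'>0$. This gives (4.1.1).

Since $kh''=0$ on $(-2,2)$, the adjoint process is $p=h'(X)$, and (2.2) holds. It\^o's formula for $h(X)$ shows that the cost of $\eta$ is $h(0)$. Now consider the control which acts only at time $T/2$, and only if $4\leq|W(T/2)|\leq5$, by a unit jump towards the origin. Its cost is $h(0)-P\{4\leq|W(T/2)|\leq5\}$, which is smaller.
\end{proof}

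\subsection{Novikov's condition is not enough in the plane}

\begin{theorem}
Let $n=m=2$ and $h=0$. There are a constant matrix $G$ and $C^\infty$ functions $f(t,x)$ and $\varphi(t)\geq0$, with all derivatives bounded, such that:
\begin{enumerate}
\item[(i)] the only optimal control is $\eta=0$;
\item[(ii)] there is an extremal $\eta\neq0$ whose paths are a.s.\ continuous and piecewise linear with finitely many pieces;
\item[(iii)] this extremal satisfies $\E e^{c\cI}<\infty$ for some $c>1/2$, and (4.1.1) with $r=2$.
\end{enumerate}
\end{theorem}

In this extremal, each intervention satisfies the SMP only because of the possibility of a later one. We use two kinds of intervention. The first halves the discrepancy between $p$ and $\nabla V$ at a bounded cost in energy, and it needs two dimensions. The second ends the chain with very high probability.

\begin{proof}
Let $G_1,G_2$ be unit vectors with $G_1\cdot G_2=1/6$. We construct smooth functions $V$ and $\varphi$, with $V(T)=0$, such that
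\[
\psi_i:=\varphi_i+G_i\cdot\nabla V>0\quad\text{on }[0,T)\times\R^2,
\]
and we put $f=-\partial_tV-\frac12\Delta V$. Then (i) follows from It\^o's formula, as in (3.3.5).

Suppose that $\zeta$ is a bounded continuous adapted process with $\zeta(T)=0$, and that
\begin{gather}
\zeta(t)-\int_0^t\nabla^2V(s,X)\,G\dot\eta\,\dd s\ \text{ is a martingale}, \tag{4.2.1}\\
G_i\cdot\zeta(t)\leq\psi_i(t,X(t)),\ \text{ with equality when }\dot\eta_i(t)>0. \tag{4.2.2}
\end{gather}
Then $p=\nabla V(t,X)-\zeta$ solves (2.1), and $\eta$ is an extremal.

\emph{Step 1. Blocks.} A block has its own time interval $[s_0,3]$, with $s_0\leq-2$, and uses only one direction. We describe it for $G_1$, in orthonormal coordinates in which
\[
G_1=(1,0),\qquad G_2=(1/6,\sqrt{35}/6).
\]
Blocks using $G_2$ are obtained by reflection. All expectations are conditional on $\F_{s_0}$. The control may depend measurably on $X(s_0)$, but $V$ and $\varphi$ will not. A block is specified by:
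\begin{itemize}
\item a window $[-1,1+s]$, $0<s\leq1$, on which $\partial_tV+\frac12\Delta V=0$;
\item constants $\bar\varphi,M>0$ such that $g=\bar\varphi+\partial_1V$ takes values in $(0,M]$ on the window;
\item an event $B\in\F_0$ and a bounded $\F_0$-measurable speed $\kappa\geq0$ which vanishes off $B$.
\end{itemize}
Outside the window, cut $V$ off smoothly in time, so that it vanishes near $s_0$ and $3$. Put $\dot\eta_1=\kappa\one_{[0,1]}$ and $\dot\eta_2=0$. Using the increment of $W$ on $[2,3]$, choose a \emph{survival event} $B'\in\F_3$ with
\[
P(B'\,|\,\F_2)=M^{-1}\one_B\,g(1+s,X(1+s)).
\]
Define
\[
\zeta_1(t)=\begin{cases}\E[\one_Bg(0,X(0))\,|\,\F_t],&t\leq0,\\ \one_Bg(t,X(t)),&0\leq t\leq1+s,\\ MP(B'\,|\,\F_t),&t\geq1+s,\end{cases}
\]
and
\[
\zeta_2(t)=-\E\Big[\int_t^3\partial_{12}V(r,X(r))\,\dot\eta_1(r)\,\dd r\,\Big|\,\F_t\Big].
\]
The function $g$ solves the backward heat equation on the window. Hence (4.2.1) holds on the block, and $\zeta(3)=M\one_{B'}G_1$. For the same reason $\zeta_1\leq g(t,X)$ on the whole window, with equality when $\dot\eta_1>0$.

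Thus (4.2.2) and $\psi_i>0$ hold for every $\varphi$ with the following properties:
\begin{itemize}
\item $\varphi_1=\bar\varphi$ on $[0,1]$, and $\varphi_1\geq\bar\varphi$ on the window;
\item $\varphi_1$ off the window, and $\varphi_2$ everywhere, exceed $\|\zeta\|_\infty+\|\nabla V\|_\infty$.
\end{itemize}
Such a $\varphi$ can be chosen smooth, with any sufficiently large constant values near the ends of the block. If a block is entered with $\zeta=0$, we keep $\zeta=0$ and $\dot\eta=0$. This also satisfies (4.2.1) and (4.2.2).

\emph{Step 2. A contracting block, from $G_2$ to $\frac12\one_{B'}G_1$.} Take $s_0=-2$, $s=1$, $\nu=(1/360,1)$, and
\[
V=60\,e^{|\nu|^2(t-2)/2}\sin(\nu\cdot x),\qquad\bar\varphi=\tfrac13,\qquad M=\tfrac12.
\]
Then $1/6\leq g\leq1/2$ on the window. Using the increment of $W$ on $[-2,-1]$, choose $B\in\F_{-1}$ such that $\E[\one_Bg(0,X(0))]=1/6$. Thus $\zeta_1(s_0)=1/6$ and $P(B)\geq1/3$.

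For an angle $\alpha$ to be chosen, define $\kappa\in[0,720\pi)$ on $B$ by $\nu\cdot X(0)+\kappa/360\equiv\alpha$ modulo $2\pi$. It\^o's formula for $\partial_2V$ on $[0,1]$ gives
\[
\zeta_2(s_0)=60\,e^{-|\nu|^2}P(B)\big(\E[\cos(\nu\cdot X(0))\,|\,B]-\cos\alpha\big).
\]
Since $B\in\F_{-1}$, the conditional expectation has modulus at most $e^{-1/2}$. Also $20e^{-|\nu|^2}(1-e^{-1/2})>1$. So we can choose $\alpha$ with $\zeta_2(s_0)=\sqrt{35}/6$, that is, $\zeta(s_0)=G_2$. The energy spent in this block is at most $(720\pi)^2$.

\emph{Step 3. A terminating block, from $G_1$ to $M\one_{B'}G_1$.} Let $k\geq2$, $L=4k$, $s=k^{-2}$ and $s_0=-L^2$. In this step and the next, constants do not depend on $k$. Let $\gamma_r$ be the $L$-periodization of the centered Gaussian density of variance $r$. Put
\[
g(t,x)=C_0L\,\gamma_{1+2s-t}(x_1),\qquad\bar\varphi=C_0,
\]
and let $V$ be the periodic primitive of $g-C_0$ in $x_1$ with mean zero. Then $\zeta_2\equiv0$.

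The function $L\gamma_{L^2}$ is bounded below on $\R$, and $\gamma_{1+2s}$ is bounded below on $[1,2]$, both by a positive absolute constant. So, for a suitable absolute $C_0$, there is $\beta\in(1,2]$ such that
\[
B=\{X_1(0)\in[1,\beta]+L\mathbb Z\}\quad\text{satisfies}\quad\E[\one_Bg(0,X(0))]=1.
\]
Hence $\zeta(s_0)=G_1$. On the window $g\leq CLs^{-1/2}$, so we may take $M=4^j\leq Ck^2$ with an integer $j\geq0$.

Let $\kappa=k\one_B$. Then $MP(B')=\E[\one_B\,g(0,X(0)+kG_1)]$. For $x\in[1,2]$, the distance from $x+k$ to $L\mathbb Z$ is at least $k+1$. Therefore
\begin{equation}
P(B')\leq\sup_{1\leq x\leq2}\frac{\gamma_{1+2s}(x+k)}{\gamma_{1+2s}(x)}\leq C\exp\Big(-\frac{(k+1)^2}{2+4s}\Big)\leq C'e^{-k^2/2-k}. \tag{4.2.3}
\end{equation}
The energy spent in this block is at most $k^2$.

\emph{Step 4. A cycle.} Conditions (4.2.1) and (4.2.2) are preserved when $V$, $\varphi$ and $\zeta$ are multiplied by the same positive number. So we can follow a terminating block by $2j+2$ contracting blocks, which use $G_2$ and $G_1$ alternately. We call the result a cycle.

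A cycle entered with $\zeta=G_1$ ends with $\zeta=G_1/4$ or with $\zeta=0$. Whatever the initial position, the first outcome has probability at most $\pi_k$, and the energy spent is at most $I_k$, where
\[
\pi_k=Ce^{-k^2/2-k},\qquad I_k=k^2+C\log k.
\]
Since $\pi_ke^{I_k/2}\to0$, we can fix $k$ and then $c>1/2$ such that $\pi_ke^{cI_k}<1$. On the cycle, choose $\varphi$ smooth, equal to a large constant near the beginning and to one quarter of that constant near the end.

\emph{Step 5. Concatenation.} Divide $[0,T)$ into consecutive intervals of lengths $T/((i+1)(i+2))$, $i\geq0$. On the $i$-th interval place a cycle with data
\[
4^{-i}\rho_iV(t/\rho_i^2,x/\rho_i),\qquad4^{-i}\varphi(t/\rho_i^2),
\]
translated in time, where $\rho_i\asymp1/(i+1)$ makes the lengths agree. This Brownian scaling multiplies $\zeta$ by $4^{-i}$. It preserves (4.2.1), (4.2.2), the survival probabilities and the energy.

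On the $i$-th interval, each derivative of the data is bounded by $4^{-i}$ times a power of $i+2$, up to a constant. So $V$, $f$ and $\varphi$ extend smoothly by $0$ at $t=T$. The process $\zeta$ is bounded and continuous and tends to $0$ at $T$, and the integral in (4.2.1) is bounded. Hence $\eta$ is an extremal, and it is nonzero already in the first block.

Let $N$ be the number of cycles entered with $\zeta\neq0$. Then $P(N>i)\leq\pi_k^i$ and $\cI\leq NI_k$. This proves (ii) and $\E e^{c\cI}<\infty$. Given $\F_t$, the expected remaining energy is at most $I_k+I_k/(1-\pi_k)$. As only one component of $\eta$ increases at a time, this is (4.1.1) with $r=2$.
\end{proof}

\begin{corollary}
Fix $n\geq1$ and $r\geq1$. The conclusions of Theorem 1 hold for all data in dimension $n$ satisfying (H1)--(H3), and for all extremals with absolutely continuous $\eta$ satisfying (4.1.1), if and only if
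\[
r>2,\qquad\text{or}\qquad r=2\ \text{ and }\ n=1.
\]
\end{corollary}

\begin{proof}
If $r>2$, H\"older's inequality gives $\E[\int_t^{t+\ell}|\vartheta|^2\dd s\,|\,\F_t]\leq C\ell^{1-2/r}$. By Khasminskii's lemma, $\cI$ has all exponential moments, so (a) holds. If $r=2$, then $\int\vartheta\cdot\dd W$ is a BMO martingale, so (b) holds for $n=1$ by \cite[Theorem 2.3]{Ka}. The remaining cases are excluded by Theorems 2 and 3, after adding independent uncontrolled coordinates.
\end{proof}

\begin{remark}
The restriction on the mean in the first part of Theorem 1 cannot be dropped, even without singular control. Take $\dd X=u\,\dd t+\dd W$, $x_0=0$, $U=[-1,1]$ and $J=\cos\E X(T)$. Then $u=0$ is an extremal which maximizes $J$.
\end{remark}

\begin{remark}
For the models of this section, $c=1$ is enough in every dimension. Indeed, (3.3.1) and (3.3.2) reduce to $\dd Y=Z^*\vartheta\,\dd t+Z\,\dd W$. So $|Y|^2\exp\int_0^t|\vartheta|^2\dd s$ is a local submartingale which is dominated by $Ce^{\cI}$ and vanishes at $T$. Hence for $n\geq2$ the critical exponent of these models lies in $(1/2,1]$, while for $n=1$ it equals $1/2$. Its exact value for $n\geq2$ is left open.
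\end{remark}

\end{document}
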